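# Two Cuts per Scenario: A Stopping Rule with Additive Work for Stochastic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known guarantees for cutting-plane algorithms with sampled cuts charge a full Monte Carlo sample to every iteration, so the work is a product. We show that it can be a sum, provided the cost is convex in each scenario and a sampled scenario can be solved at two decisions. Suppose the feasible region has dimension $d$ and diameter $R$, scenario subgradients have mean norm at most $G$ and variance at most $\sigma^2$, and cost differences are sub-Gaussian with a known parameter $\nu$. We give an algorithm and a stopping rule that return an $\epsilon$-optimal decision with probability at least $1-\alpha$. The expected number of subproblem solves is

$$\mathcal O\left(d\ln\left(2+\frac{GR}{\epsilon}\right)+\frac{\sigma^2R^2}{\epsilon^2}+\frac{\nu^2}{\epsilon^2}\ln\frac2\alpha\right).$$

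If $\nu^2$ only bounds the variance of cost differences, $1/\alpha$ replaces $\ln(2/\alpha)$. The displayed bound is optimal within a constant factor when $\nu=\sigma R$, $\sigma\le G/2$, $\alpha\le1/4$, and $GR/\epsilon$ exceeds a constant multiple of $d$. Only subproblem solves are counted.

**Keywords:** Stopping Rules, Cutting Planes, Common Random Numbers, Stochastic Programming

## 1 Introduction

Stochastic programs with many scenarios are usually solved by sampling, and a natural measure of effort is the number of scenario subproblems solved. A user also needs to know when to stop. Morton [21] developed asymptotically valid stopping rules for algorithms that estimate upper and lower bounds on the optimal value. Each test of those rules takes a sample of order at least $\epsilon^{-2}$, and the work is the sum of the sample sizes. That theory takes the bound estimators as given and does not bound the number of iterations. Morton identifies lower bounds as the main difficulty for algorithms with sampled cuts, such as those of [8,13]. Later work supplied lower bounds [10,16,19] and sequential procedures [2].

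We ask how much work is needed in total, both to find a good decision and to justify stopping. Let $d$ be the number of decision variables and $R$ the diameter of the feasible region. Let $G$ bound the mean norm of a scenario subgradient and $\sigma^2$ its variance. The available guarantees for nonsmooth problems are mainly of two types.

(i) Stochastic approximation needs $\mathcal O((G^2+\sigma^2)R^2/\epsilon^2)$ solves [16,23]. This is large when the costs are steep, even if there is no noise. The bounds for regularized L-shaped and multi-cut variants [5,17] are also polynomial in $G$.

(ii) Cutting-plane methods depend only logarithmically on $G$, but their analysis pays for a full sample at each of about $d$ iterations. This gives $d+d\sigma^2R^2/\epsilon^2$ solves, up to logarithms [20, Corollary 4]. A product also arises when a cutting-plane method is applied to a sample average approximation, since every scenario is solved at every iteration. We know of no better published bound that is logarithmic in $G$ under these hypotheses.

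Marsden, O'Carroll, Sidford and Zhang [20] ask whether $d+\sigma^2R^2/\epsilon^2$ independent stochastic gradients suffice, up to logarithms. They prove this for noise of size $\sigma/\sqrt d$ in every direction.

We obtain the additive bound with no condition on the shape of the noise, and with no logarithm on the term $\sigma^2R^2/\epsilon^2$. For example, fix the confidence level and let $\sigma R/\epsilon=\sqrt d$ and $GR/\epsilon=d^2$. The better of (i) and (ii) is then about $d^2$, while our bound is $\mathcal O(d\ln d)$. We use two features of recourse models that the oracle of [20] lacks: each scenario cost is convex, and a scenario can be solved again at another decision. We make no claim about their weaker oracle.

The algorithm keeps two cuts from a scenario, takes their maximum, and averages these maxima across scenarios. Its ingredients have precedents.

- Separate cuts for separate scenarios are due to Birge and Louveaux [4]. Stochastic decomposition [13] solves a new scenario at two decisions, and Asi and Duchi [1] use bundle models of a single scenario.
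- Trial points are means of exponentially weighted distributions. This device and the volume estimate in Lemma 4 come from online optimization [12,22]. They are related to the center of gravity method [3], and strongly convex weights in general norms appear in [11].
- The lower bound is a weighted cut model, as in [16].

The new step is Lemma 3. A suitably placed second cut shows that a steep subgradient indicates either a poor trial point or a nearby kink. Both cases yield progress without an accurate estimate of that subgradient.

Section 2 develops the algorithm and proves the main result, Theorem 6. Section 3 applies it to two-stage stochastic linear programs, §4 gives the matching lower bound, and §5 is a summary.

## 2 Stopping Rules

We consider the problem

$$z^*=\min_{x\in\mathcal X}z(x),\qquad z(x)=Ef(x,\xi),\tag{1}$$

where $\mathcal X\subset\Re^d$ is compact and convex with nonempty interior. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We assume that $\mathcal X$ has diameter at most $R$, and that we are given a continuous function $\omega:\mathcal X\to[0,R^2]$ that is strongly convex with modulus one in this norm. For the Euclidean norm, take $\omega(x)=\|x-x_0\|^2/2$ with any $x_0\in\mathcal X$.

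Independent scenarios $\xi$ can be drawn at will. A *solve* of scenario $\xi$ at $x\in\mathcal X$ returns $f(x,\xi)$ and a vector $g(x,\xi)$ with

$$f(y,\xi)\ge f(x,\xi)+\langle g(x,\xi),y-x\rangle\quad\text{for all }y\in\mathcal X.\tag{2}$$

The right-hand side is the *cut* at $x$. The functions $f$ and $g$ are jointly measurable, and $f(x,\xi)$ is integrable. With $\bar g(x)=Eg(x,\xi)$, we assume

$$E\|g(x,\xi)\|_*\le G,\qquad E\|g(x,\xi)-\bar g(x)\|_*^2\le\sigma^2\quad\text{for all }x\in\mathcal X.\tag{3}$$

Then $\bar g(x)$ is a subgradient of $z$ with norm at most $G$. Hence $z$ is continuous and has a minimizer $x^*$. We write $\kappa=2+GR/\epsilon$.

Coverage depends on the centered cost difference

$$\delta(x,\xi)=f(x,\xi)-f(x^*,\xi)-(z(x)-z^*).$$

We assume that a number $\nu>0$ is known for which one of the following holds at every $x\in\mathcal X$:

$$E\,\delta(x,\xi)^2\le\nu^2,\tag{4}$$

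$$E\exp[-t\,\delta(x,\xi)]\le\exp(t^2\nu^2/2)\quad\text{for all }t\ge0.\tag{5}$$

Condition (4) with $\nu=\sigma R$ is a consequence of (3). Indeed, with $x_t=x^*+t(x-x^*)$,

$$\delta(x,\xi)=\int_0^1\langle g(x_t,\xi)-\bar g(x_t),x-x^*\rangle\,dt,$$

and Jensen's inequality applies. If $\|g-\bar g\|_*$ never exceeds $\sigma$, then $|\delta|\le\sigma R$, and Hoeffding's lemma gives (5) with $\nu=\sigma R$.

In §2.1 we describe an algorithm with one size parameter $n$. We establish its coverage in §2.2 and bound its expected work in §2.3. In §2.4 we choose $n$ without knowing $\sigma$ or $G$.

### 2.1 Stopping Rules: The Two-Cut Algorithm

**Example 1** This example shows why a maximum of independently sampled cuts calls for large samples. Let $\mathcal X=[-1,1]$ and $f(x,\xi)=\xi x$, where $\xi\sim N(\mu,\sigma^2)$ and $\mu=2\epsilon$. Form two independent cuts, each averaged over $N$ scenarios. Their maximum has expectation $\mu x+\sigma|x|/\sqrt{\pi N}$. If $N<\sigma^2/(4\pi\epsilon^2)$, this function has minimum value zero, although $z^*=-2\epsilon$. Averaging many such maxima does not remove the bias. In contrast, the maximum of two cuts from the *same* scenario never exceeds $f(\cdot,\xi)$. ■

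Our trial points come from log-concave distributions, about which we need the following facts.

**Lemma 1** *Let $Y$ have density proportional to $e^{-\Phi}$ on $\mathcal X$, where $\Phi-p\omega$ is continuous and convex and $p>0$. Let $c=EY$, and let $\mathrm{sd}(v)$ be the standard deviation of $\langle v,Y\rangle$. For every $v\in\Re^d$:*

*(i) $\mathrm{sd}(v)\le\|v\|_*/\sqrt p$ and $\ln Ee^{\langle v,Y-c\rangle}\le\|v\|_*^2/(2p)$;*

*(ii) $\ln Ee^{\langle v,Y-c\rangle}\le6\,\mathrm{sd}(v)^2$ if $\mathrm{sd}(v)\le1/2$;*

*(iii) $P\{\langle v,Y-c\rangle\ge\mathrm{sd}(v)/3\}\ge1/30$.*

**Proof**

We may assume $v\ne0$. Put $a=v/\|v\|_*$. Since $|\langle a,x-y\rangle|\le\|x-y\|$, the function $\Phi(x)-p\langle a,x\rangle^2/2$ is convex. Marginals of log-concave functions are log-concave, so the density of $\langle a,Y\rangle$ is $e^{-pt^2/2}$ times a log-concave function of $t$. Such a density has variance at most $1/p$ (Brascamp and Lieb [7]). This proves the first part of (i).

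The same argument applies with $\Phi(x)-t\langle v,x\rangle$ in place of $\Phi$. Thus $t\mapsto\ln Ee^{t\langle v,Y-c\rangle}$ has second derivative at most $\|v\|_*^2/p$. Its value and first derivative vanish at zero, which gives the second part.

The variable $V=\langle v,Y-c\rangle/\mathrm{sd}(v)$ is log-concave with mean zero and variance one. Any such variable has density at most one, and satisfies $P\{V\ge0\}\ge1/e$ and $P\{|V|>t\}\le e^{1-t}$ (Lovász and Vempala [18, §5]). The first two facts give $P\{V\ge1/3\}\ge1/e-1/3>1/30$, which is (iii). The third gives $E|V|^j\le e\,j!$. Hence, for $0\le t\le1/2$,

$$Ee^{tV}\le1+e\sum_{j\ge2}t^j\le1+6t^2,$$

which yields (ii). ■

Given $\epsilon>0$ and $n\ge1$, set

$$M=240,\qquad\eta=M^{-2},\qquad\lambda=\frac1{M^3\epsilon},\qquad p=\frac n{R^2}.\tag{6}$$

At iteration $k$ the algorithm holds a function $\Phi_{k-1}$ of the kind in Lemma 1. Let $Y_k$ have density proportional to $e^{-\Phi_{k-1}}$ on $\mathcal X$, with mean $c_k$ and standard deviations $\mathrm{sd}_k(v)$. The *master step* finds a point $x_k$ and a positive definite matrix $C_k$ such that, with $|v|_k=(v^\top C_kv)^{1/2}$,

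$$\mathrm{sd}_k(v)\le|v|_k\le\tfrac98\,\mathrm{sd}_k(v),\qquad|\langle v,x_k-c_k\rangle|\le\eta|v|_k\quad\text{for all }v.\tag{7}$$

The exact mean and covariance matrix satisfy (7). The master step requires no solves. Figure 1 states the algorithm.

---

**step 0** Let $k=1$ and $\Phi_0=p\omega$.

**step 1** Find $x_k$ and $C_k$ satisfying (7).

**step 2** Draw a pilot scenario, solve it at $x_k$, and call the subgradient $h_k$. Let
$$w_k=\min\{1,\,M\epsilon/|h_k|_k\},\qquad u_k=C_kh_k/|h_k|_k,\qquad x_k'=x_k-u_k/8.$$
If $h_k=0$, let $w_k=1$ and $u_k=0$.

**step 3** Draw an independent scenario $\xi_k$ and solve it at both $x_k$ and $x'_k$, obtaining subgradients $g_k$ and $g'_k$. Let
$$m_k(x)=\max\big\{f(x_k,\xi_k)+\langle g_k,x-x_k\rangle,\ f(x'_k,\xi_k)+\langle g'_k,x-x'_k\rangle\big\}.$$

**step 4** Let $W_k=\sum_{i\le k}w_i$ and
$$U_k=\frac1{W_k}\sum_{i\le k}w_if(x_i,\xi_i),\qquad L_k=\min_{x\in\mathcal X}\frac1{W_k}\sum_{i\le k}w_im_i(x),\qquad D_k=U_k-L_k.$$
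If $W_k\ge n$ and $D_k\le\epsilon/2$, stop and propose $\bar x_k=W_k^{-1}\sum_{i\le k}w_ix_i$.

**step 5** Let $\Phi_k=\Phi_{k-1}+\lambda w_km_k$, increase $k$ by one, and go to step 1.

*Figure 1: The Two-Cut Algorithm*

---

Each iteration uses three solves. The stopping time is

$$T=\inf\{k\ge1:W_k\ge n,\ D_k\le\epsilon/2\}.\tag{8}$$

In the analysis we let the iterations continue past $T$, and we set $W_0=0$.

Lemma 1 and (7), together with $8/27-\eta>1/4$, imply that for every $v$

$$|v|_k\le\frac{2\|v\|_*}{\sqrt p},\qquad P\{\langle v,Y_k-x_k\rangle\ge|v|_k/4\}\ge\frac1{30}.\tag{9}$$

Here the probability refers to $Y_k$ alone. The definition of $u_k$ and the Cauchy–Schwarz inequality give

$$\langle h_k,u_k\rangle=|h_k|_k,\qquad|\langle v,u_k\rangle|\le|v|_k.\tag{10}$$

By (9), $\max_{x\in\mathcal X}\langle v,x-x_k\rangle\ge|v|_k/4$ for every $v$. By (10), no hyperplane can therefore strictly separate $x_k$ or $x_k'$ from $\mathcal X$. Both trial points are feasible.

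### 2.2 Stopping Rules: Coverage

Let $\gamma_k=z(x_k)-z^*$ and $S_k=\sum_{i\le k}w_i\delta(x_i,\xi_i)$. Both cuts in $m_i$ come from one scenario, so (2) gives $m_i(x^*)\le f(x^*,\xi_i)$. Consequently

$$W_kD_k\ \ge\ \sum_{i\le k}w_i\big(f(x_i,\xi_i)-f(x^*,\xi_i)\big)\ =\ \sum_{i\le k}w_i\gamma_i+S_k.\tag{11}$$

**Theorem 2** *Assume (2) and (3). The probability that the algorithm of Figure 1 stops with $z(\bar x_T)>z^*+\epsilon$ is at most $16\nu^2/(n\epsilon^2)$ under (4), and at most $\exp[-n\epsilon^2/(8\nu^2)]$ under (5).*

**Proof**

The quantities $x_k$ and $w_k$ are fixed before $\xi_k$ is drawn. Conditioning on everything that precedes each such draw shows that $S_k$ is a martingale. Consider the event

$$\mathcal B=\{-S_k\ge\epsilon(n+W_k)/4\ \text{ for some }k\}.$$

Under (4), the conditional variances $v_i$ of the increments satisfy $v_i\le w_i^2\nu^2\le w_i\nu^2$. The Dubins–Savage inequality [9] states that a martingale started at zero ever reaches $a+b\sum_{i\le k}v_i$ with probability at most $1/(1+ab)$, for $a,b>0$. Apply it to $-S_k$ with $a=n\epsilon/4$ and $b=\epsilon/(4\nu^2)$. This gives $P(\mathcal B)\le16\nu^2/(n\epsilon^2)$.

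Under (5), let $t=\epsilon/(2\nu^2)$. The process $\exp(-tS_k-t^2\nu^2W_k/2)$ is a nonnegative supermartingale started at one. On $\mathcal B$ it reaches $\exp(tn\epsilon/4)$. The maximal inequality for such processes (see, e.g., [14]) gives $P(\mathcal B)\le\exp[-n\epsilon^2/(8\nu^2)]$.

If $\mathcal B$ does not occur and $T<\infty$, then convexity, (11) and (8) yield

$$z(\bar x_T)-z^*\le D_T-\frac{S_T}{W_T}\le\frac\epsilon2+\frac{\epsilon(n+W_T)}{4W_T}\le\epsilon.\qquad■$$

**Remark 1** The proof applies to any feasible trial points and any weights in $(0,1]$ that are chosen before $\xi_k$. As in [21], coverage does not rely on convergence. In particular, a master step that violates (7) cannot invalidate the rule, so long as the trial points remain feasible.

### 2.3 Stopping Rules: Expected Work

We must show that $D_k$ becomes small and that most weights are near one. Define

$$Z_k=\int_{\mathcal X}e^{-\Phi_k(x)}dx,\qquad\Delta_k=\min\{|g_k'-g_k|_k,\ |h_k|_k\},$$

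$$r_k=|g_k-h_k|_k+|g_k'-\bar g(x_k')|_k.$$

Thus $\Delta_k$ measures the kink between the two cuts, and $r_k$ is a noise term. Part (i) of the next lemma says that a kink reduces $Z_k$. Part (ii) says that a small weight requires a kink, a poor trial point, or large noise.

**Lemma 3** *Assume (2) and (3). On every sample path and at every iteration,*

*(i)* $\displaystyle-\frac1\lambda\ln\frac{Z_k}{Z_{k-1}}\ \ge\ w_kf(x_k,\xi_k)+\frac{w_k\Delta_k}{480}-\frac{20\epsilon}M-\frac{3\lambda}p\|g_k-h_k\|_*^2$,

*(ii)* $M\epsilon(1-w_k)\le w_k\Delta_k+8w_k\gamma_k+r_k$.

**Proof**

We drop the subscript $k$ and take expectations over $Y=Y_k$ only. Put $t=\lambda w$ and $v=g'-g$. Then $t\le\lambda$ and $t|h|\le\lambda M\epsilon=\eta$.

Let $\ell$ and $\ell'$ be the cuts at $x$ and $x'$. By (2), $\ell'(x')=f(x',\xi)\ge\ell(x')$. Therefore

$$m(Y)=\ell(Y)+\big(\ell'(Y)-\ell(Y)\big)^+\ge\ell(Y)+\langle v,Y-x'\rangle^+.$$

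Let $A$ be the event $\{\langle v,Y-x\rangle\ge|v|/4\}$. By (9), $P(A)\ge1/30$. On $A$, (10) gives

$$\langle v,Y-x'\rangle=\langle v,Y-x\rangle+\langle v,u\rangle/8\ge|v|/8\ge\Delta/8.$$

It follows that

$$m(Y)-f(x,\xi)\ \ge\ \langle g,c-x\rangle+\langle h,Y-c\rangle+\langle g-h,Y-c\rangle+\frac\Delta8\mathbf 1_A.$$

We bound the first term using (7) and apply Hölder's inequality to the other three:

$$\ln Ee^{-t(m(Y)-f(x,\xi))}\le t\eta|g|+\tfrac13\ln Ee^{-3t\langle h,Y-c\rangle}+\tfrac13\ln Ee^{-3t\langle g-h,Y-c\rangle}+\tfrac13\ln Ee^{-3t\Delta\mathbf 1_A/8}.\tag{12}$$

Write $q=t^2\|g-h\|_*^2/p$. The four terms on the right are bounded as follows.

- By (9), $t\eta|g|\le t\eta|h|+t\eta|g-h|\le\eta^2+2\eta\sqrt q\le2\eta^2+q$.
- Since $\mathrm{sd}(3th)\le3\eta\le1/2$, Lemma 1(ii) bounds the second term by $18\eta^2$.
- Lemma 1(i) bounds the third term by $3q/2$.
- Let $y=3t\Delta/8$, so that $0\le y\le\eta\le1$. Then $Ee^{-y\mathbf 1_A}=1-P(A)(1-e^{-y})\le1-y/60$. The fourth term is at most $-y/180=-t\Delta/480$.

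The right side of (12) is thus at most $20\eta^2+3q-t\Delta/480$. Now $Z_k/Z_{k-1}=Ee^{-tm(Y)}$ and $\eta^2/\lambda=\epsilon/M$. Dividing by $-\lambda$ proves (i).

For (ii), decompose

$$h=\bar g(x')+\big(g'-\bar g(x')\big)-v-(g-h)$$

and take the inner product with $u$. By (10),

$$|h|\le\langle\bar g(x'),u\rangle+|v|+r.$$

The subgradient inequality at $x'$ gives

$$\langle\bar g(x'),u\rangle=8\langle\bar g(x'),x-x'\rangle\le8\big(z(x)-z(x')\big)\le8\gamma.$$

Hence $|h|\le\Delta+8\gamma+r$ when $\Delta=|v|$. The same inequality is trivial when $\Delta=|h|$. Finally, $M\epsilon(1-w)\le w|h|$, because either $w=1$ or $w|h|=M\epsilon$. Since $w\le1$, (ii) follows. ■

**Lemma 4** *Assume (2) and (3). Let $\beta=1/(M\kappa)$, $Q_0=M^3\epsilon\,(n+d\ln(M\kappa))$, and*

$$\rho_i=\frac{20\epsilon}M+\frac{3\lambda}p\|g_i-h_i\|_*^2+\beta R\big(\|g_i\|_*+\|g_i'\|_*\big).$$

*On every sample path and for every $k\ge1$,*

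$$W_kD_k+\frac1{480}\sum_{i\le k}w_i\Delta_i\ \le\ Q_0+\sum_{i\le k}\rho_i.\tag{13}$$

**Proof**

Let $y$ attain the minimum that defines $L_k$. The set $y+\beta(\mathcal X-y)$ lies in $\mathcal X$ and has volume $\beta^d\,\mathrm{vol}(\mathcal X)$. Its points are within distance $\beta R$ of $y$. Since $0\le p\omega\le n$ and $w_i\le1$, on this set

$$\Phi_k\le n+\lambda W_kL_k+\lambda\beta R\sum_{i\le k}\big(\|g_i\|_*+\|g_i'\|_*\big).$$

Integrating $e^{-\Phi_k}$ over the set and using $Z_0\le\mathrm{vol}(\mathcal X)$, we find

$$-\frac1\lambda\ln\frac{Z_k}{Z_0}\le W_kL_k+Q_0+\beta R\sum_{i\le k}\big(\|g_i\|_*+\|g_i'\|_*\big).$$

Summing Lemma 3(i) over the first $k$ iterations gives a lower bound on the same quantity. Comparing the two bounds gives (13). ■

**Theorem 5** *Assume (2), (3), and $n\ge\max\{1,\sigma^2R^2/\epsilon^2\}$. With $C_0=81M^3$, the stopping time of the algorithm of Figure 1 satisfies*

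$$ET\le C_0\,(n+d\ln\kappa).$$

**Proof**

The hypothesis on $n$ gives $\sigma/\sqrt p\le\epsilon$. Let $\mathcal H_{i-1}$ denote the history up to and including step 1 of iteration $i$. By (3), $E(\|g_i-h_i\|_*^2\mid\mathcal H_{i-1})\le4\sigma^2$. The point $x_i'$ is chosen before $\xi_i$, so (3) applies conditionally to $g'_i$ as well. Using (9) and $\beta RG\le\epsilon/M$, we obtain

$$E(\rho_i\mid\mathcal H_{i-1})\le\frac{20\epsilon}M+\frac{12\epsilon}{M^3}+\frac{2\epsilon}M\le\frac{23\epsilon}M,\qquad E(r_i\mid\mathcal H_{i-1})\le\frac{2(2\sigma+\sigma)}{\sqrt p}\le6\epsilon.$$

Fix a positive integer $K$ and let $\tau=\min\{T,K\}$. The event $\{\tau\ge i\}$ is determined by $\mathcal H_{i-1}$. With $Q=Q_0+23\epsilon E\tau/M$, we therefore have

$$Q_0+E\sum_{i\le\tau}\rho_i\le Q,\qquad E\sum_{i\le\tau}r_i\le6\epsilon E\tau,\qquad ES_\tau=0.\tag{14}$$

We bound $E(\tau-W_\tau)$ and $EW_\tau$ in turn. By (11), (13) and (14),

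$$E\sum_{i\le\tau}w_i\gamma_i+\frac1{480}E\sum_{i\le\tau}w_i\Delta_i\le Q.$$

Both sums are nonnegative. Summing Lemma 3(ii) thus gives $M\epsilon\,E(\tau-W_\tau)\le480Q+6\epsilon E\tau$. Since $M=240$,

$$E(\tau-W_\tau)\le\frac{2Q}\epsilon+\frac6ME\tau.\tag{15}$$

Next, the algorithm has not stopped by iteration $\tau-1$. Either $W_{\tau-1}<n$, or $D_{\tau-1}>\epsilon/2$. In the second case (13) gives $W_{\tau-1}\le(2/\epsilon)(Q_0+\sum_{i\le\tau}\rho_i)$. As $W_\tau\le W_{\tau-1}+1$, we conclude that

$$EW_\tau\le n+1+\frac{2Q}\epsilon.\tag{16}$$

Adding (15) and (16) yields

$$E\tau\le n+1+\frac{4Q_0}\epsilon+\frac{98}ME\tau.$$

Since $98/M<1/2$ and $E\tau$ is finite,

$$E\tau\le2(n+1)+8M^3\big(n+d\ln(M\kappa)\big)\le9M^3\big(n+d\ln(M\kappa)\big).$$

Finally, $M\le2^8\le\kappa^8$ implies $\ln(M\kappa)\le9\ln\kappa$. Letting $K\to\infty$ completes the proof. ■

**Remark 2** The error in a single cut may be of order $\sigma R$ across $\mathcal X$, far more than $\epsilon$. The proof meets this error in two places. At $x^*$ it enters through the martingale $S_k$ and averages out. Under the distribution of $Y_k$, its variation is only of order $\sigma/\sqrt p\le\epsilon$. No cut needs to be accurate on all of $\mathcal X$.

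### 2.4 Stopping Rules: Unknown Subgradient Moments

To avoid specifying $\sigma$, we use a form of the stopping cycles of [21]. Let $\phi(\alpha)=1/\alpha$ under (4) and $\phi(\alpha)=\ln(2/\alpha)$ under (5). Set

$$n_0=\max\{1,\ 32\nu^2\phi(\alpha)/\epsilon^2\},\qquad n_j=2^jn_0.\tag{17}$$

Cycle $j=0,1,\ldots$ runs Figure 1 from step 0, with $n=n_j$ and new scenarios, for at most $8C_0n_j$ iterations. The *cycled procedure* ends in the first cycle that stops in step 4. It returns that cycle's proposal $\hat x$. Neither $\sigma$ nor $G$ is an input.

**Theorem 6** *Let $\epsilon>0$ and $0<\alpha<1$. Assume (2), (3), and either (4) or (5). The cycled procedure terminates with probability one and solves no scenario more than twice. Moreover,*

$$P\{z(\hat x)\le z^*+\epsilon\}\ge1-\alpha,\qquad\textit{(coverage)}$$

*and, for an absolute constant $C$, its expected number of solves is at most*

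$$C\left(d\ln\kappa+\frac{\sigma^2R^2}{\epsilon^2}+\frac{\nu^2\phi(\alpha)}{\epsilon^2}\right).\qquad\textit{(work)}$$

**Proof**

By Theorem 2 and (17), cycle $j$ stops with a decision that is not $\epsilon$-optimal with probability at most $\alpha2^{-j-1}$. Under (4) this is immediate. Under (5) it follows from $(\alpha/2)^{2^j}\le\alpha2^{-j-1}$. These probabilities sum to at most $\alpha$.

Let $n^*=\sigma^2R^2/\epsilon^2+d\ln\kappa$, and let $J$ be the first index with $n_J\ge n^*$. Then $n_J\le n_0+2n^*$. For $j\ge J$, Theorem 5 gives $ET\le2C_0n_j$. By Markov's inequality, such a cycle fails to stop within its limit with probability at most $1/4$, independently of earlier cycles. The procedure therefore terminates with probability one, and coverage follows. The expected number of solves is at most

$$3\cdot8C_0\left(\sum_{j<J}n_j+\sum_{i\ge0}4^{-i}n_{J+i}\right)\le72C_0n_J\le72C_0(n_0+2n^*).$$

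Since $d\ln\kappa\ge\ln2$, this has the stated form. ■

**Remark 3** The three terms correspond to one deterministic cutting-plane run, one Euclidean estimate of a mean subgradient to accuracy $\epsilon/R$, and one confidence interval of width $\epsilon$ for a scalar mean. Although the rule is tested at every iteration, the number of iterations does not enter the last term.

**Remark 4** Condition (7) asks for the first two moments of an explicitly given log-concave density, to a fixed relative accuracy. Random-walk methods are designed for this task [3,18]. We do not analyze their arithmetic cost here.

## 3 Application

In a two-stage stochastic linear program with recourse, $\mathcal X$ is a polytope and

$$f(x,\xi)=c^\top x+\min\{q^\top y:\ Ay=b+Bx,\ y\ge0\},\qquad\xi=(q,A,b,B).$$

If $\mathcal X$ has empty interior, we work in its affine hull. Suppose the subproblem has a finite optimal value for all $x\in\mathcal X$ and all $\xi$, and that this value is integrable. Let $\pi(x,\xi)$ be a measurable choice of optimal dual vector. Linear programming duality gives (2) with $g=c+B^\top\pi$. The constants in (3) bound the mean norm of $c+B^\top\pi$ and the variance of $B^\top\pi$. No smoothness, nondegeneracy or uniqueness of the optimal solution is required.

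The lower bound estimate is the value of a multicut master program with two rows per retained scenario:

$$\begin{array}{rll}L_k=\ \text{minimize}&W_k^{-1}\sum_{i\le k}w_i\theta_i&\\[2pt]\text{subject to}&\theta_i\ge f(x_i,\xi_i)+\langle g_i,x-x_i\rangle,&i=1,\ldots,k,\\&\theta_i\ge f(x'_i,\xi_i)+\langle g'_i,x-x'_i\rangle,&i=1,\ldots,k,\\&x\in\mathcal X.&\end{array}$$

Old scenarios are never revisited, and the stopping test uses no solves of its own. Large costs whose effect on the subgradient is common to all scenarios raise $G$ but not $\sigma$. They enter the work only through a logarithm.

Master steps may be expensive, and subproblems can often be solved in parallel. Batching reduces the number of iterations to the deterministic order without changing the order of the work.

**Corollary 7** *Assume the hypotheses of Theorem 6 with the Euclidean norm, and suppose $\sigma$ and $G$ are known. Let $\mathcal N=(\sigma^2R^2+\nu^2\phi(\alpha))/\epsilon^2$. Coverage $1-\alpha$ can be attained with $\mathcal O(d\ln\kappa)$ expected iterations and $\mathcal O(d\ln\kappa+\mathcal N)$ expected solves.*

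**Proof**

Treat the average of $N=\lceil\mathcal N/(d\ln\kappa)\rceil$ independent scenario costs as one scenario. Hypotheses (2), (3), and (4) or (5) then hold with the same $G$ and with $\sigma^2/N$ and $\nu^2/N$. Theorem 6 bounds the expected number of iterations by $C(d\ln\kappa+\mathcal N/N)\le2Cd\ln\kappa$. Each iteration uses $3N$ solves. ■

## 4 Optimality Results

We now allow an arbitrary randomized algorithm that learns about $f$ only through solves. It may solve each scenario any number of times, and it may know all of the parameters.

We use the following result of Braun, Guzmán and Pokutta [6], which extends a classical bound of Nemirovski and Yudin [24] to randomized algorithms with bounded error. There are absolute constants $c_1,\epsilon_1>0$ with this property. Suppose $\epsilon'\le\epsilon_1$, and an algorithm finds an $\epsilon'$-minimizer with probability at least $3/4$ for every convex function on $[-1,1]^d$, using an oracle that returns values and subgradients of $\ell_1$ norm at most one. Then on some instance it makes at least $c_1d\ln(1/\epsilon')$ oracle calls in expectation.

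**Theorem 8** *There are absolute constants $c_2,c_3>0$ for which the following holds. Use the Euclidean norm, and let $\mathcal X$ be the cube of diameter $R$ centered at the origin. Let $0<\alpha\le1/4$, $0<\sigma\le G/2$, and $GR/\epsilon\ge c_2d$. Suppose an algorithm returns an $\epsilon$-optimal decision with probability at least $1-\alpha$ on every problem satisfying (2), (3), and (5) with $\nu=\sigma R$. Then on some such problem its expected number of solves is at least*

$$c_3\left(d\ln\kappa+\frac{\sigma^2R^2}{\epsilon^2}\ln\frac2\alpha\right).$$

**Proof**

We combine two standard constructions. Write $\mathcal X=[-a,a]^d$ with $a=R/(2\sqrt d)$, and take $c_2=\max\{8,2/\epsilon_1\}$.

First let $f(x,\xi)=Ga\,\psi(x/a)$, where $\psi$ is a function from the cited result. There is no noise, and the subgradients have Euclidean norm at most $G$. Accuracy $\epsilon$ corresponds to $\epsilon'=2\sqrt d\,\epsilon/(GR)$. The choice of $c_2$ gives $\epsilon'\le\epsilon_1$ and $(1/\epsilon')^2\ge2GR/\epsilon\ge\kappa$. Some such problem therefore requires $(c_1/2)\,d\ln\kappa$ expected solves.

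Next let $f(x,\xi)=\xi\langle v,x\rangle$, where $v=(1,\ldots,1)/\sqrt d$, $\xi\sim N(\pm\mu,\sigma^2)$, and $\mu=4\epsilon/R$. Both problems satisfy the hypotheses, since $E|\xi|\le\mu+\sigma\le G$ and $\delta$ is normal with variance at most $\sigma^2R^2$. In both, $z^*=-2\epsilon$. For an $\epsilon$-optimal $x$, the sign of $\langle v,x\rangle$ identifies the sign of the mean.

The algorithm thus yields a sequential test with both error probabilities at most $\alpha$. Its observations are the distinct scenarios that it solves. The Kullback–Leibler divergence per observation is $2\mu^2/\sigma^2$. Wald's lower bound [25] shows that the expected number of observations is at least

$$\frac{(1-2\alpha)\ln[(1-\alpha)/\alpha]}{2\mu^2/\sigma^2}\ \ge\ \frac{\sigma^2R^2}{128\,\epsilon^2}\ln\frac1\alpha.$$

The larger of the two lower bounds is at least their average, and $\ln(2/\alpha)\le2\ln(1/\alpha)$. The result follows. ■

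In this range Theorems 6 and 8 determine the worst-case expected work within a constant factor, jointly in $d$, $G$, $\sigma$, $R$, $\epsilon$ and $\alpha$. In particular, solving a scenario more than twice cannot improve its order.

## 5 Summary

We gave an algorithm and a finite-sample stopping rule for stochastic programs whose cost is convex in each scenario. The expected number of subproblem solves is bounded by a deterministic cutting-plane term plus sampling terms. In the range of Theorem 8, this bound is optimal within a constant factor. Additive bounds were known for methods whose deterministic term is polynomial in the problem constants, such as Lan's accelerated method [15]. Here that term is logarithmic, and no smoothness is needed.

The result has limits. A bound $\nu$ on the variability of cost differences must be supplied. Master steps are not counted, and the constants are much too large for the stated parameters to be practical. When $\sigma$ is comparable to $G$, as can happen with random right-hand sides, stochastic approximation already has the optimal order. The gain occurs when the noise is significant at the desired accuracy but small compared with the slopes of the cost.
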